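\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hK}{\widehat{K}}

\begin{document}

\title{How Fast Can Robots Evacuate a Crowd?\\ Kernel Smoothness and Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few robots carrying direction signs can steer a large crowd.
Zheng et al.\ modeled this by a hydrodynamic system in which each robot acts through a fixed kernel $K$, and stated that the crowd density converges exponentially once the robots cover the room.
In this work, we ask what the best control strategy can achieve.
We consider a radial, compactly supported kernel of class $C^k$, a smooth target, and crowds of class $C^s$, $0<s<k-1$, that start at rest.
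We prove that the worst-case time for $n$ robots to reach $L^2$ error $\gamma$ lies between $cn^{-1/2}W(\gamma^{-c})$ and $Cn^{-1/2}W(\gamma^{-C})$, where $W$ measures the Fourier decay of $K$ on a logarithmic scale.
The upper bound requires the crowd and the target to be away from the walls, and it uses the absence of limits on robot speed and crowd density in the model.
The bounds hold for all $n$ above a constant if the human interaction potential is entire, as is the Morse potential after any Gaussian smoothing.
For the unsmoothed Morse potential they hold above a threshold that depends on $\gamma$.
In the entire case, the time divided by $\log(1/\gamma)$ tends to infinity exactly when $K$ is infinitely smooth, and then no number of robots makes a generic smooth crowd converge exponentially.
\end{abstract}

\section{Introduction}

When a building must be cleared quickly, a small team of robots holding signs may have to guide a much larger number of people.
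Zheng et al.\ \cite{zheng} proposed a two-scale model of this situation.
People obey a social force law \cite{helbing}, and each robot adds a force that points along its sign and whose magnitude is a fixed kernel $K$ of the distance.
Their algorithm runs until the $L^2$ distance between the crowd density and a target density falls below a threshold $\gamma$.
Theorem~2 of \cite{zheng} states that this distance decays exponentially once the robots cover the room and the unknown forces have vanished.
A fixed team would then need time $O(\log(1/\gamma))$, whatever the kernel.
It is natural to ask whether another strategy can be faster, and whether this time is attainable at all.

Earlier work on such questions falls into three groups: control of crowd models, approximation by flows, and obstructions to control.

In the first group, Duprez et al.\ \cite{duprez1,duprez2} study controllability and minimal time when a velocity field can be chosen freely in a fixed region.
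Albi et al.\ \cite{albi} and Burger et al.\ \cite{burger} optimize the motion of a few agents that influence a crowd.
More results on density control through a few agents are reviewed in \cite{bernardo}.
These works do not relate the optimal time to the kernel through which the agents act.

In the second group, Ruiz-Balet and Zuazua \cite{ruiz} steer densities approximately with neural vector fields.
Kazandjian et al.\ \cite{kazandjian} use shears to obtain small-time approximate reachability for Liouville equations.
Cheng et al.\ \cite{cheng} identify the least time in which a family of vector fields approximates a diffeomorphism arbitrarily well with a geodesic distance.
In our problem the worst-case time diverges as $\gamma\to0$, and the issue is its rate of growth.

The third group is closest to our lower bound.
Shirikyan \cite{shirikyan} and Nersisyan \cite{nersisyan} compare $\epsilon$-entropies \cite{kt} to rule out exact controllability of the Euler equations by finite-dimensional forces.
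St\'ephanovitch and Aamari \cite{steph} show that a particular kernel-smoothed density flow converges slowly on H\"older classes, at a rate that depends on the kernel.
We need a bound that is quantitative in time and also holds for every control law.

In this paper, we show that the evacuation time is governed by the function
\begin{align}\label{eq:W}
    W(\Lambda)=\min_{\nu\geq\Lambda}\,\log\frac{\nu\,\hK(0)}{|\hK(\nu)|},\qquad \Lambda\geq1,
\end{align}
where $\hK(\nu)$ is the Fourier transform of $K$ at frequencies of length $\nu$.
Consider a radial, compactly supported $C^k$ kernel, an entire interaction potential, and a smooth target.
Let the crowd start at rest and range over a ball of $C^s$ with $0<s<k-1$, and let both densities be supported away from the walls.
Then, for all $n$ above a constant and all small $\gamma$, the worst-case time $T_n(\gamma)$ satisfies
\begin{align}\label{eq:main}
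    c\,W(\gamma^{-c})\leq\sqrt n\;T_n(\gamma)\leq C\,W(\gamma^{-C}).
\end{align}
The number of robots enters only through the factor $\sqrt n$.
For the Morse potential of \cite{zheng}, which has a conical tip, we prove \eqref{eq:main} only when $n$ is large in terms of $\gamma$.

The contribution has three parts:
(1) a lower bound for all control laws, which for $C^\infty$ kernels and entire potentials excludes exponential convergence of generic smooth crowds;
(2) an open-loop construction that matches this bound up to the constants in \eqref{eq:main}, using arbitrarily fast robots and very high intermediate densities;
(3) the exact order of $T_n(\gamma)$, in the setting of \eqref{eq:main}, whenever $W(\Lambda^2)=O(W(\Lambda))$, with examples of order $\log(1/\gamma)$ and $\log^2(1/\gamma)$.

Section~\ref{sec:model} describes the model and the problem.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:design} designs the controls.
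Section~\ref{sec:cases} applies the results to specific kernels, and Section~\ref{sec:conclusion} lists what remains open.

\section{Modeling and problem formulation}
\label{sec:model}

\subsection{Modeling of the crowd and the robots}

The room $\Omega\subset\R^2$ is bounded, open and convex, and its points are written $z=(x,y)$.
Robot $i$ has position $r_i(t)\in\Omega$ and sign direction $\theta_i(t)$, with arbitrary initial state and
\begin{align*}
    \ddot r_i=\tau_i,\qquad\dot\theta_i=\eta_i,\qquad i=1,\dots,n.
\end{align*}
The inputs are locally integrable and, as in \cite{zheng}, no bound is imposed on them.
With $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, the navigation force is
\begin{align*}
    F(z,t)=\sum_{i=1}^nK(z-r_i(t))\,\mathbf e(\theta_i(t)).
\end{align*}
The density $\rho$ and the velocity $u$ of the crowd satisfy
\begin{align}\label{eq:euler}
\begin{split}
    \partial_t\rho+\nabla\cdot(\rho u)&=0,\\
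    \partial_tu+(u\cdot\nabla)u&=F-\nabla U*\rho.
\end{split}
\end{align}
We take the unknown force of \cite{zheng} to be zero.
The crowd starts at rest, with a continuous probability density $\rho_0$.

Along characteristics, \eqref{eq:euler} reads
\begin{align}\label{eq:lagrange}
\begin{split}
    &\ddot X_t=F(X_t,t)-\mathcal I[X_t],\quad X_0=\mathrm{id},\quad\dot X_0=0,\\
    &\mathcal I[X](z)=\int\nabla U(X(z)-X(z'))\rho_0(z')\,dz',
\end{split}
\end{align}
and $\rho(t)$ is the push-forward $(X_t)_\#\rho_0$.
Let $O=\{z\in\Omega:\rho_0(z)>0\}$.
A \emph{solution} is a continuous family of continuous injective maps $X_t:O\to\overline\Omega$ that satisfies \eqref{eq:lagrange}.
Injectivity says that characteristics do not cross, as for a classical solution of \eqref{eq:euler}.
The solutions that we construct consist of $C^1$ embeddings and never touch the walls.

\subsection{The kernel and the interaction}

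The first assumption is in force throughout the paper.

\begin{assumption}\label{as:K}
The kernel $K$ belongs to $C^k(\R^2)$ for an integer $k\geq2$.
It is radial, nonnegative, not identically zero, and supported in the closed disk $B_R$ of radius $R$.
\end{assumption}

The transform $\hK(\nu)=\int K(x,y)\cos(\nu x)\,dx\,dy$ is then entire, and $|\hK(\nu)|\leq\hK(0)$ for real $\nu$.
Hence the minimum in \eqref{eq:W} is attained, and $W$ is nondecreasing.

\begin{lemma}\label{lem:W}
We have $\log\Lambda\leq W(\Lambda)\leq C\Lambda$.
Moreover, $W(\Lambda)/\log\Lambda\to\infty$ if and only if $K\in C^\infty$.
\end{lemma}

\begin{proof}
The first inequality is immediate.
The function $e^{iR\nu}\hK(\nu)/\hK(0)$ is bounded by $1$ in the upper half-plane and is at least $e^{-R}$ at $\nu=i$.
The Poisson--Jensen inequality gives
\begin{align*}
    -R\leq\frac2\pi\int_0^\infty\frac{\log|\hK(\nu)/\hK(0)|}{1+\nu^2}d\nu
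    \leq\frac2\pi\int_\Lambda^\infty\frac{\log\nu-W(\Lambda)}{1+\nu^2}d\nu,
\end{align*}
so $W(\Lambda)\leq(2+\pi R)\Lambda$.
Finally, $W(\Lambda)/\log\Lambda\to\infty$ means that $\hK$ decays faster than every power.
For a compactly supported function, this is equivalent to smoothness.
\end{proof}

The interaction in \cite{zheng} is the Morse potential
\begin{align}\label{eq:morse}
    U(z)=C_re^{-|z|/\sigma_r}-C_ae^{-|z|/\sigma_a}.
\end{align}
We treat it for large teams.
For teams of fixed size, we ask that the robots be able to imitate the interaction.

\begin{assumption}\label{as:U}
$\nabla U=K*\mu$ for some continuous $\mu:\R^2\to\R^2$.
\end{assumption}

In this case we set
\begin{align*}
    n_U=|\Omega+B_R|\,\sup\{|\mu(z-z')|:z\in\Omega+B_R,\ z'\in\Omega\},
\end{align*}
with $n_U=0$ if $U=0$.
Malgrange's theorem \cite{malgrange} states that convolution with a nonzero compactly supported distribution on $\R^2$ maps the space of entire functions on $\mathbb C^2$ onto itself.
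Every entire $U$ therefore satisfies Assumption~\ref{as:U}.
This includes \eqref{eq:morse} convolved with a Gaussian of any width.

\subsection{The evacuation time}

The target $\rho_*$ is a probability density on $\Omega$ that extends to a function in $C_c^\infty(\R^2)$.
Fix a closed square $D\subset\Omega$ on which $\rho_*$ is not identically zero, and numbers $s,L>0$.
Let $\mathcal P$ be the set of probability densities $\rho_0$ on $\Omega$ such that $\rho_0-\rho_*$ vanishes outside $D$ and has H\"older norm $\|\rho_0-\rho_*\|_{C^s(\R^2)}\leq L$.

\begin{problem}[Minimum evacuation time]
Estimate
\begin{align*}
    T_n(\gamma)=\sup_{\rho_0\in\mathcal P}\inf\{t:\|\rho(t)-\rho_*\|_{L^2(\Omega)}\leq\gamma\},
\end{align*}
where the infimum is over all inputs and solutions on $[0,t]$.
\end{problem}

The inputs may depend on $\rho_0$ and $\gamma$, so every feedback law is included.
The next assumption is needed only for the upper bound.

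\begin{assumption}\label{as:walls}
The target is supported in $D$, and $D+B_R\subset\Omega$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change from line to line.
They may depend on the fixed data above, but not on $n$, $\gamma$ or $\rho_0$.

\section{Lower bound analysis}
\label{sec:lower}

If a crowd can be evacuated in time $T$, then it is close to the pull-back of the target by a map that the robots can generate in that time.
We show that there are too few such pull-backs to approximate all crowds.
Comparing entropies is the idea of \cite{shirikyan}.
Here, however, counting the controls would not suffice, because they can oscillate arbitrarily fast.
We count the phase-space maps of unit time steps instead.

\subsection{Pull-backs of the target}

For $T\geq1$, let $\mathcal X_T$ be the set of maps $X_t:\R^2\to\R^2$, $0\leq t\leq T$, obtained from
\begin{align}\label{eq:relaxed}
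    \ddot X_t=(K*m_t)(X_t),\qquad X_0=\mathrm{id},\quad\dot X_0=0.
\end{align}
Here $m_t$ is any weakly continuous family of $\R^2$-valued measures of total variation at most $1$.
These forces are uniformly bounded in $C^k$, so Gr\"onwall's inequality gives
\begin{align}\label{eq:gronwall}
    \|\nabla^jX\|_\infty\leq e^{CT}\qquad(X\in\mathcal X_T,\ 1\leq j\leq k).
\end{align}
Fix a closed square $S$ in the interior of $D$ on which $\rho_*>0$, and define
\begin{align*}
    \mathcal R_T=\{\pm(\det\nabla X)\,\rho_*\circ X:X\in\mathcal X_T\}\subset L^1(S).
\end{align*}

\begin{lemma}\label{lem:pullback}
Let $\rho_0>0$ on $S$.
Suppose that $X\in C^1(\R^2;\R^2)$ is the uniform limit on $O$ of continuous injective maps $Y_j:O\to\overline\Omega$, and that $X_\#\rho_0$ has a density $\rho$.
Then, for one choice of sign,
\begin{align*}
    \|\rho_0\mp(\det\nabla X)\,\rho_*\circ X\|_{L^1(S)}\leq|\Omega|^{1/2}\|\rho-\rho_*\|_{L^2(\Omega)}.
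\end{align*}
\end{lemma}

\begin{proof}
Let $z\in O$ be a regular point of $X$, and let $B$ be a small disk around it.
For large $j$, the Brouwer degree $\deg(Y_j,B,X(z))$ equals the sign of $\det\nabla X(z)$.
In particular $X(z)\in Y_j(B)$, so two regular points cannot have the same image.
A continuous injection has constant local degree on a connected open set, so $\det\nabla X$ does not change sign on $S$.

The critical values of $X$ form a null set.
Since $X_\#\rho_0$ has a density, so do the critical points in $O$.
A change of variables now gives $\rho_0=|\det\nabla X|\,\rho\circ X$ almost everywhere on $O$.
The left side of the claim thus equals $\int_{X(S)}|\rho-\rho_*|$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Entropy estimates}

\begin{lemma}\label{lem:entropy}
There is a constant $C_*\geq1$ with the following property.
If $T\geq1$, $0<\epsilon<1$, $\Lambda\geq2$ and
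\begin{align}\label{eq:cutoff}
    W(\Lambda)\geq C_*\big(T+\log(1/\epsilon)\big),
\end{align}
then $\mathcal R_T$ is a union of at most $\exp(C_*\Lambda^{18})$ sets of diameter at most $\epsilon$.
\end{lemma}

\begin{proof}
Put $\epsilon_1=e^{-W(\Lambda)/4}$.
By Lemma~\ref{lem:W}, both $T$ and $\log(1/\epsilon_1)$ are at most $C\Lambda$.

First, we remove the high frequencies.
Let $\widehat\chi$ be a smooth radial cutoff that equals $1$ on $B_1$ and vanishes outside $B_2$, and put $K_\Lambda=K*\Lambda^2\chi(\Lambda\,\cdot)$.
Since $K$ is Lipschitz, $\|K-K_\Lambda\|_\infty\leq C/\Lambda$.
For $\Lambda'\geq\Lambda$, Fourier inversion and \eqref{eq:W} give $\|K_{\Lambda'}-K_\Lambda\|_\infty\leq C\Lambda'^3e^{-W(\Lambda)}$.
Taking $\Lambda'=1/\epsilon_1$ when this exceeds $\Lambda$, we obtain in all cases
\begin{align}\label{eq:truncation}
    \|K-K_\Lambda\|_\infty\leq C\epsilon_1.
\end{align}
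The function $\chi$ is entire, and its translates by imaginary vectors of length at most $1$ are bounded in $L^1$.
Hence $K_\Lambda$ is entire, with $|K_\Lambda|+|\nabla K_\Lambda|\leq C$ for $|\mathrm{Im}\,z|\leq1/\Lambda$.

Next, we encode one time step.
Divide the time interval that generates $X\in\mathcal X_T$ into $\lceil T\rceil$ equal steps.
The phase trajectories that start in $S\times\{0\}$ stay in a ball $\mathcal B\subset\R^4$ of radius $CT^2\leq C\Lambda^2$.
Let $\Phi$ be the phase flow of \eqref{eq:relaxed} over one step, and let $\Phi_\Lambda$ be the same flow with $K_\Lambda$ in place of $K$.
Then $\Phi$ has Lipschitz constant at most $C$, and $|\Phi-\Phi_\Lambda|\leq C\epsilon_1$ by \eqref{eq:truncation}.

The force $K_\Lambda*m_t$ is real on $\R^2$, so its imaginary part is at most $C|\mathrm{Im}\,z|$ for $|\mathrm{Im}\,z|\leq1/\Lambda$.
By Gr\"onwall's inequality, complex trajectories with initial imaginary part at most $c/\Lambda$ stay in this region during the step.
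Therefore $\Phi_\Lambda$ is holomorphic and bounded by $C\Lambda^2$ on every polydisk of radius $r=c/\Lambda$ centered in $\mathcal B$.

Cover $\mathcal B$ by $C\Lambda^{12}$ fixed cubes of half-side $r/2$ centered in $\mathcal B$.
At each center, the Taylor coefficients $a_\alpha$ of $\Phi_\Lambda$ satisfy $|a_\alpha|r^{|\alpha|}\leq C\Lambda^2$.
Truncation at a degree $p\leq C\Lambda$ in each variable thus gives an error of at most $\epsilon_1$ on the cube.
Round each remaining $a_\alpha r^{|\alpha|}$ to a grid of spacing $\epsilon_1/p^4$.
The result is a list of $C\Lambda^{16}$ numbers, each with at most $e^{C\Lambda}$ possible values, which determines $\Phi$ on $\mathcal B$ up to $C\epsilon_1$.

Finally, we compose the steps.
There are at most $\exp(C\Lambda^{18})$ sequences of lists.
Two maps with the same sequence differ on $S$ by at most $e^{CT}\epsilon_1$.
Interpolation with the second-derivative bound in \eqref{eq:gronwall} shows that they differ by at most $e^{CT}\epsilon_1^{1/2}$ in $C^1(S)$.
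Their pull-backs with equal signs then differ by at most $e^{CT-W(\Lambda)/8}$, which is at most $\epsilon$ if $C_*$ is large.
\end{proof}

We now construct many well-separated crowds.
Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ that is orthogonal to all polynomials of degree at most $k-2$.
Divide $S$ into $M^2$ equal squares, and let $\varphi_j$ be the copy of $\varphi$ on the $j$-th square, with the same amplitude.
Given $\kappa>0$ and a smooth density $\bar\rho$ that is positive on $S$, define
\begin{align*}
    \rho_w=\bar\rho+\kappa M^{-s}\sum_jw_j\varphi_j,\qquad w\in\{-1,1\}^{M^2}.
\end{align*}
Then $\|\rho_w-\bar\rho\|_{C^s}\leq C\kappa$ for all $M$ and $w$.
For small $\kappa$, each $\rho_w$ is a probability density that is positive on $S$.

\begin{lemma}\label{lem:packing}
Let $0<s<k-1$.
There are $c_1,c_2>0$, depending also on $\bar\rho$ and $\kappa$, such that the following holds for all large $M$.
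If $T\geq1$ and every $\rho_w$ has distance at most $c_1M^{-s}$ from $\mathcal R_T$, then $T\geq c_2W(M^{1/10})$.
\end{lemma}

\begin{proof}
Put $\epsilon=c_1M^{-s}$.
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are at least $2^{M^2/8}$ sign vectors that differ pairwise in at least $M^2/8$ places.
If $c_1$ is small, their densities are more than $5\epsilon$ apart in $L^1(S)$.
Hence $\mathcal R_T$ contains at least $2^{M^2/8}$ points that are more than $\epsilon$ apart.
For $\Lambda=M^{1/10}$ and large $M$, this number exceeds $\exp(C_*\Lambda^{18})$.
So \eqref{eq:cutoff} fails, and
\begin{align}\label{eq:almost}
    W(M^{1/10})\leq C(T+\log M).
\end{align}

It remains to show that $\log M\leq CT$.
Take $w=(1,\dots,1)$ and $h\in\mathcal R_T$ within $2\epsilon$ of $\rho_w$.
If $c_1$ is small,
\begin{align*}
    \int_S(h-\bar\rho)\sum_j\varphi_j\geq\kappa|S|\|\varphi\|_{2}^2M^{-s}-2\epsilon\|\varphi\|_\infty\geq cM^{-s}.
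\end{align*}
On the other hand, $\|h-\bar\rho\|_{C^{k-1}(S)}\leq e^{CT}$ by \eqref{eq:gronwall}.
Taylor's formula on each small square and the vanishing moments of $\varphi$ bound the same integral by $e^{CT}M^{1-k}$.
Since $s<k-1$, we get $\log M\leq CT$, and \eqref{eq:almost} proves the lemma.
\end{proof}

\subsection{Limits on the convergence rate}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:K} hold and let $0<s<k-1$.
There is $c>0$ such that, for all small $\gamma$,
\begin{align*}
    T_n(\gamma)\geq c\,n^{-1/2}\,W(\gamma^{-c})
\end{align*}
in each of the following cases:
(i) Assumption~\ref{as:U} holds and $n\geq1$;
(ii) $U$ is given by \eqref{eq:morse} and $n$ exceeds a threshold that depends on $\gamma$.
\end{theorem}

\begin{proof}
Take $\bar\rho=\rho_*$, with $\kappa$ so small that every $\rho_w$ lies in $\mathcal P$ and is positive on $S$.
Let $M$ be the largest integer with $c_1M^{-s}\geq|\Omega|^{1/2}\gamma$, and put $T=\frac12c_2W(M^{1/10})$.
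For small $\gamma$ we have $T\geq1$ and $T\geq cW(\gamma^{-c})$.
By Lemma~\ref{lem:packing}, some $\rho_0=\rho_w$ satisfies
\begin{align}\label{eq:far}
    \mathrm{dist}(\rho_0,\mathcal R_T)>|\Omega|^{1/2}\gamma.
\end{align}

In case (i), the total force on $\overline\Omega$ along any solution is $K*m_t$, where
\begin{align*}
    m_t=\sum_i\mathbf e(\theta_i)\delta_{r_i}-\mathbf 1_{\Omega+B_R}\,(\mu*\rho(t))\,dz
\end{align*}
has total variation at most $n+n_U$.
After rescaling time, $X_t$ is the restriction of an element of $\mathcal X_T$ whenever $t\leq T/\sqrt{n+n_U}$.
For these $t$, Lemma~\ref{lem:pullback} with $Y_j=X_t$ gives
\begin{align}\label{eq:dist}
    \mathrm{dist}(\rho_0,\mathcal R_T)\leq|\Omega|^{1/2}\|\rho(t)-\rho_*\|_{L^2(\Omega)}.
\end{align}
By \eqref{eq:far}, the error exceeds $\gamma$.

In case (ii), suppose that for infinitely many $n$ some solution has error at most $\gamma$ at a time $t_n\leq T/\sqrt n$.
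Let $Y_n$ be its final map.
Rescaling time by $\sqrt n$ shows that $Y_n$ is within $e^{CT}\|\nabla U\|_\infty/n$, uniformly on $O$, of an element of $\mathcal X_T$.
By \eqref{eq:gronwall}, a subsequence of these elements converges locally in $C^1$ to a map $X$.
The final densities are bounded in $L^2$ and converge weakly to $X_\#\rho_0$, which therefore has a density with error at most $\gamma$.
The pull-backs by $X$ lie in the closure of $\mathcal R_T$, so Lemma~\ref{lem:pullback} contradicts \eqref{eq:far}.
\end{proof}

The difficult crowd in Theorem~\ref{thm:lower} depends on $\gamma$.
For smooth kernels, a single smooth crowd already defeats every exponential rate.
Let $\mathcal P_\infty$ be the set of smooth probability densities that equal $\rho_*$ outside $D$.
It is completely metrizable in the $C^\infty$ topology.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{as:K} and~\ref{as:U} hold, with $K\in C^\infty$.
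For every $\rho_0$ in a residual, hence dense, subset of $\mathcal P_\infty$, there is no number of robots and no solution on $[0,\infty)$ for which $\|\rho(t)-\rho_*\|_{L^2(\Omega)}$ decays exponentially.
\end{theorem}

\begin{proof}
The densities that are positive on $S$ form an open dense subset of $\mathcal P_\infty$, as one sees by taking convex combinations with $\rho_*$.
If such a density converges exponentially, then by \eqref{eq:dist} it lies in one of the closed sets
\begin{align*}
    E_j=\{\rho_0:\mathrm{dist}(\rho_0,\mathcal R_T)\leq je^{-T/j}\text{ for all }T\geq1\}.
\end{align*}
Suppose that $E_j$ has an interior point $\bar\rho$, which we may take positive on $S$.
For some $s$ and $\kappa$, the set $E_j$ then contains $\rho_w$ for all $M$ and $w$; here we choose $k>s+1$ to define $\varphi$.
Lemma~\ref{lem:packing} with $T=j\log(jM^s/c_1)$ gives $W(M^{1/10})=O(\log M)$, contrary to Lemma~\ref{lem:W}.
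Thus each $E_j$ is nowhere dense, and Baire's theorem applies.
\end{proof}

\begin{remark}
The Lyapunov argument for \cite[Theorem 2]{zheng} uses neither the form of $U$ nor any limit on the smoothness of $K$.
Theorem~\ref{thm:generic} shows that its conclusion cannot hold in this generality, even for positive targets and crowds arbitrarily close to them.
That argument presumes that the direction law stays well defined.
However, the law divides by the derivatives of the squared force error with respect to the angles $\theta_i$.
These all vanish at a minimizing choice of angles, even under full coverage.
\end{remark}

\section{Control design}
\label{sec:design}

\subsection{Design philosophy}

The robots can produce a plane wave of frequency $\nu$ with an amplitude of order $|\hK(\nu)|$, which may be extremely small.
We amplify its effect.
We squeeze the crowd into a thin strip, apply the weak force, and expand the strip again.
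The expansion magnifies the displacement, at a cost in time that is logarithmic in the gain.
Moreover, waves whose frequencies lie on a single circle of radius $\nu$ restrict to the axis of the strip as waves of every frequency up to $\nu$.
One good circle is therefore enough, which explains the minimum in \eqref{eq:W}.
It then remains to transport any crowd by a bounded number of shears and simple flows.

Amplification by conjugation with a dilation is the classical source of distortion in transformation groups; see \cite{calegari}.
Approximation of diffeomorphisms by volume-preserving shear-like maps and a few standard dissipative maps appears in \cite{turaev}.
We also use Knothe's triangular map \cite{knothe} and, in the spirit of Kolmogorov's superposition theorem \cite{kolmogorov}, encode a function of two variables by a function of one.

Assumption~\ref{as:walls} holds throughout this section.
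Write $Q_r=[-r,r]^2$ and choose coordinates with $D=Q_d$.
The zeros of $\hK$ are isolated.
We can therefore choose a small unit of length, and then $d'\in(d,d+1)$ and $\omega_0=\pi/d'$, such that
\begin{gather*}
    d\geq10,\qquad Q+B_R\subset\Omega\ \text{ for }Q:=Q_{d+5},\\
    \hK(1)\,\hK(2)\,\hK(\omega_0)\,\hK(2\omega_0)\neq0.
\end{gather*}
A change of unit replaces $W(\Lambda)$ by $W(\lambda\Lambda)-\log\lambda$ for a constant $\lambda$, so it affects only the constants in the result.

\subsection{Design of the force field}

We first ignore the interaction and work with averaged forces.
A \emph{plan} of duration $T$ is a real force field on $\R^2\times[0,T]$ of the form
\begin{gather*}
    f(z,t)=H(t)z+\sum_lf_l(t)e^{i\xi_l\cdot z},\\
    |H(t)|+\sum_l\frac{|f_l(t)|}{|\hK(|\xi_l|)|}\leq C_0.
\end{gather*}
The sum is finite, the coefficients are continuous and vanish at $0$ and $T$, and $C_0$ is a fixed large constant.
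On $Q$ we have $f=K*m_t$, where
\begin{align}\label{eq:m}
    m_t(z)=\mathbf 1_{Q+B_R}(z)\Big(\frac{H(t)z}{\hK(0)}+\sum_l\frac{f_l(t)e^{i\xi_l\cdot z}}{\hK(|\xi_l|)}\Big)
\end{align}
satisfies $\int|m_t|\leq C_1$ for a constant $C_1$.
Since $K\in C^2$, the function $(1+\nu^2)\hK(\nu)$ is bounded, and so $|\nabla f|+|\nabla^2f|\leq C$ on the whole plane.
The phase flow $\Phi$ of $\ddot z=f$ over an interval of length $t$ thus satisfies
\begin{align}\label{eq:phase}
    |\nabla\Phi|+|\nabla^2\Phi|\leq Ce^{Ct}.
\end{align}
In this subsection, $X_t$ denotes the motion from rest under a plan.

For $\Lambda\geq3$, a \emph{$\Lambda$-move} is one of the following maps, or the same map with the roles of $x$ and $y$ exchanged.
\begin{enumerate}
    \item A \emph{flow} $(x,y)\mapsto(x,P(y))$. Here $P$ is the time-$\alpha$ map of $\dot y=V(y)$, with $|\alpha|\leq\log\Lambda$ and $V(y)\in\{y,\sin y,\sin\omega_0y\}$. The case $V(y)=y$ is a \emph{dilation}.
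    \item A \emph{shear} $(x,y)\mapsto(x,y+a(x))$. Here the profile $a(x)=\sum_la_le^{i\omega_lx}$ is a real finite sum with $|\omega_l|\leq\Lambda$ and $\sum_l|a_l|\leq\Lambda$.
\end{enumerate}
Moves and their inverses have first and second derivatives bounded by $\Lambda^C$.

\begin{lemma}\label{lem:move}
For every $\Lambda$-move $\Psi$ and $0<\epsilon\leq1/2$, there is a plan of duration $T\leq C(W(\Lambda)+\log(1/\epsilon))$ such that, for all $z,z'\in Q$ and $t\in[0,T]$,
\begin{gather}
    \|X_T-\Psi\|_{C^1(Q)}+\|\dot X_T\|_{C^1(Q)}\leq\epsilon,\label{eq:a}\\
    |X_t(z)-X_t(z')|\geq e^{-CT}|z-z'|,\label{eq:b}\\
    |X_t(z)|_\infty\leq\max(|z|_\infty,|\Psi(z)|_\infty)+1.\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
All forces below are vertical, so $x$ stays constant.

For a flow, put $T=\log\Lambda$ and $\beta(t)=\alpha\phi(t/T)$.
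The force $\ddot\beta V+\dot\beta^2V'V$ is a plan, because $\dot\beta$ and $\ddot\beta$ are bounded and only the frequencies $1,2,\omega_0,2\omega_0$ can occur.
It moves each point exactly by the time-$\beta(t)$ map of $V$.
This gives \eqref{eq:a}--\eqref{eq:c}, with zero error.

For a shear, let $\nu$ attain the minimum in \eqref{eq:W} and put $E=e^{W(\Lambda)}$.
Then $\Lambda\leq\nu\leq E$ and $|\hK(\nu)|\geq\hK(0)/E$.
The function
\begin{align*}
    h(x,y)=\mathrm{Re}\sum_la_le^{i\omega_lx}\cos\Big(y\sqrt{\nu^2-\omega_l^2}\Big)
\end{align*}
has only frequencies of length $\nu$.
It satisfies $h(x,0)=a(x)$ and $|\nabla^jh|\leq CE^{j+1}$ for $j\leq2$.
Let $\delta=c\epsilon^2E^{-8}$ with $c$ small.
We use three stages: dilate $y$ by $\delta$ as above, apply the force $\delta\ddot\phi\,h$ for unit time, and dilate $y$ by $1/\delta$.
The argument of $\phi$ is now the time since the start of the second stage.
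This is a plan because $\delta E^2$ is small, and its duration is $1+2\log(1/\delta)$.

Write the vertical position as $\ell(t)Y(t)$, where $\ell\in[\delta,1]$ is the current dilation factor.
In the first and third stages the force is $\ddot\ell/\ell$ times the vertical position, so $\ell^2\dot Y$ is constant.
Hence $Y=y$ during the first stage.
In the second stage,
\begin{align*}
    \ddot Y=\ddot\phi\,h(x,\delta Y).
\end{align*}
This gives $|Y|\leq CE$ on $Q$ and, since $\delta E^2\leq1$, also $|\nabla Y|\leq CE^2$.
The error $\zeta=Y-y-\phi\,a(x)$ satisfies
\begin{align*}
    \ddot\zeta=\ddot\phi\,\big(h(x,\delta Y)-h(x,0)\big),\qquad\|\ddot\zeta\|_{C^1(Q)}\leq C\delta E^4.
\end{align*}
In the third stage, $\dot\zeta=\dot Y$ is its initial value times $(\delta/\ell)^2\leq1$.
Consequently, at all times,
\begin{align*}
    \|\zeta\|_{C^1(Q)}+\|\dot\zeta\|_{C^1(Q)}\leq C\delta E^4\log(1/\delta)\leq\epsilon.
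\end{align*}
This proves \eqref{eq:c}, and also \eqref{eq:a} because $\ell(T)=1$ and $\dot\ell(T)=0$.
Finally, \eqref{eq:b} follows from $\partial_yY\geq1/2$, $|\partial_xY|\leq CE^2$ and $\ell\geq\delta$.
\end{proof}

The crowd has no friction, so a residual velocity is amplified by all later moves.
We therefore execute the earlier moves more accurately.

\begin{lemma}\label{lem:word}
Fix $J$.
Let $\Psi_1,\dots,\Psi_J$ be $\Lambda$-moves whose partial products $\Pi_j=\Psi_j\circ\dots\circ\Psi_1$ map $D$ into $Q_{d+3}$.
For $0<\epsilon\leq1/2$, there is a plan of duration $T\leq C_J(W(\Lambda)+\log(1/\epsilon))$ for which every $X_t$ is a $C^1$ embedding of $D$ into $Q$ and
\begin{align*}
    \|X_T-\Pi_J\|_{C^1(D)}+\|\dot X_T\|_{C^1(D)}\leq\epsilon.
\end{align*}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $J$, and $A$ is a large constant.
For $j=J,\dots,1$, apply Lemma~\ref{lem:move} to $\Psi_j$ with accuracy
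\begin{align*}
    \epsilon_j=\epsilon N_j^{-A},\qquad N_j=\Lambda e^{t_{j+1}+\dots+t_J},
\end{align*}
and let $t_j$ be the resulting duration.
Since $\log\Lambda\leq W(\Lambda)$, downward induction gives the bound on $T=\sum_jt_j$.
Run these plans in the order $1,\dots,J$.

Let $Z^j$ be the phase-space motion on $D$ that starts from $(\Pi_{j-1},0)$ at time $t_1+\dots+t_{j-1}$, with $\Pi_0=\mathrm{id}$.
The true motion is $Z^1$.
At the end of stage $j$, the maps $Z^j$ and $Z^{j+1}$ differ by at most $\Lambda^C\epsilon_j$ in $C^1(D)$, and their derivatives are at most $\Lambda^C$.
By \eqref{eq:phase}, they differ by at most $\epsilon N_j^{C-A}$ at all later times, with $C$ independent of $A$.
Summing over $j$ gives the final estimate.

During stage $l$, the same sum over $j<l$ shows that $Z^1$ is within $J(\Lambda e^{t_l})^{C-A}$ of $Z^l$ in $C^1(D)$.
By \eqref{eq:b} and \eqref{eq:c}, the position part of $Z^l$ multiplies distances by at least $(\Lambda e^{t_l})^{-C}$ and takes values in $Q_{d+4}$.
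Since $D$ is convex, $X_t$ is an embedding of $D$ into $Q$ when $A$ is large.
\end{proof}

\subsection{Design of the transport map}

Let $\gamma\leq1/2$.
We call a smooth map that depends on $\gamma$ and $\rho_0$ \emph{moderate} if its value at the origin and its derivatives of each order are bounded by powers of $1/\gamma$.
The powers may depend on the order, but not on $\gamma$ or $\rho_0$.
Compositions of moderate maps are moderate.
So is the inverse of a moderate function with respect to a variable in which its derivative is at least $\gamma^C$.
An \emph{elementary map} is a shear with any moderate profile, or a flow with $|\alpha|\leq C\log(1/\gamma)$.

\subsubsection{Maps of one coordinate}

\begin{lemma}\label{lem:1d}
Let $g:\R\to\R$ be moderate, with $g'\geq\gamma^C$ and $g(x)=x$ for $|x|\geq1$.
For each fixed $A\geq1$, some product of seven elementary maps is within $\gamma^A$ of $(x,y)\mapsto(g(x),y)$ in $C^1(Q_3)$, and its partial products map $Q_3$ into $Q_4$.
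\end{lemma}

\begin{proof}
The time-$\alpha$ map $P$ of $\dot y=\sin y$ preserves $[0,\pi]$ and satisfies $P'(y)=1/(\cosh\alpha-\sinh\alpha\cos y)$.
Choose $\alpha=C\log(1/\gamma)$ such that $2e^{-\alpha}\leq(g^{-1})'\leq e^\alpha/2$, and set
\begin{align*}
    \vartheta=\arccos\frac{\cosh\alpha-(g^{-1})'}{\sinh\alpha}.
\end{align*}
The fraction lies in $[-1+e^{-2\alpha},1-e^{-2\alpha}]$, so $\vartheta$ is moderate.
By construction, $P'(\vartheta(g(x)))=g'(x)$.

Let $\Theta$ be the product of five maps, applied in this order: the vertical shear with profile $\mathrm{id}$, the horizontal shear with profile $g-\mathrm{id}$, the vertical shear with profile $\vartheta-g^{-1}$, the vertical flow $P$, and the vertical shear with profile $-P\circ\vartheta$.
With $g=g(x)$, they act on the horizontal axis by
\begin{align*}
    (x,0)&\mapsto(x,x)\mapsto(g,x)\mapsto(g,\vartheta(g))\\
    &\mapsto(g,P(\vartheta(g)))\mapsto(g,0).
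\end{align*}
Shears preserve area, so $\det\nabla\Theta(x,0)=g'(x)$.
Together with $\Theta(x,0)=(g(x),0)$, this forces $\partial_y\Theta_2(x,0)=1$.

Conjugating $\Theta$ by a vertical dilation gives the map
\begin{align*}
    (x,y)\mapsto\big(\Theta_1(x,\delta y),\ \delta^{-1}\Theta_2(x,\delta y)\big).
\end{align*}
By Taylor's formula, it is within $\delta\gamma^{-C}$ of $(g(x),y)$ in $C^1(Q_3)$, with $C$ independent of $\delta$.
The intermediate points are within $\delta\gamma^{-C}$ of those displayed above, which lie in $Q_\pi$.
It suffices to take for $\delta$ a high power of $\gamma$.
\end{proof}

\subsubsection{Maps of the plane}

\begin{lemma}\label{lem:transport}
For each $\rho_0\in\mathcal P$ there is a moderate diffeomorphism $\Psi$ of $\R^2$, with moderate inverse, such that
\begin{align*}
    \det\nabla\Psi\geq c\gamma^4,\qquad\|\Psi_\#\rho_0-\rho_*\|_{L^2}\leq C\gamma.
\end{align*}
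For each fixed $A$, it is within $\gamma^A$ in $C^1(D)$ of a product of $22$ $\Lambda$-moves with $\Lambda=\gamma^{-C_A}$, whose partial products map $D$ into $Q_{d+3}$.
\end{lemma}

\begin{proof}
First, we shrink and smooth the crowd.
Let $\Gamma$ apply the backward flow of $\sin(\omega_0\,\cdot)$ to both coordinates, for a fixed time so long that $\Gamma(D)\subset Q_{1/4}$.
Both $\Gamma$ and $\Gamma^{-1}$ preserve $Q_{d'}$.
Put $\sigma_0=\Gamma_\#\rho_0$, $\sigma_*=\Gamma_\#\rho_*$ and $s'=\min(s,1)$.
Mollifying $\sigma_0$ at scale $c\gamma^{3/s'}$ gives a moderate probability density $\sigma\leq C$, supported in $Q_{1/3}$, with $\|\sigma-\sigma_0\|_\infty\leq C\gamma^3$.

Second, we build a regularized triangular map.
Let a bar denote integration in $x$, and define $g_1$ by
\begin{align*}
    \int_{-1/2}^{g_1(y)}(\bar\sigma_*+\gamma^2)=\int_{-1/2}^y(\bar\sigma+\gamma^2).
\end{align*}
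It is moderate, equals the identity for $|y|\geq1/3$, and satisfies $g_1'\geq c\gamma^2$.
Put $G_1(x,y)=(x,g_1(y))$ and $\sigma_1=(G_1)_\#\sigma$.
Fix a smooth probability density $\chi(x)$ supported in $[-1/3,1/3]$.
The functions
\begin{align*}
    p=(G_1)_\#(\sigma+\gamma^2\chi),\qquad q=\sigma_*+\gamma^2\chi
\end{align*}
vanish for $|x|\geq1/3$ and have equal integrals on every horizontal line.
Define $\psi(x,y)$ by
\begin{align*}
    \int_{-1/2}^{\psi(x,y)}\big(q(\cdot,y)+\gamma^2\big)=\int_{-1/2}^x\big(p(\cdot,y)+\gamma^2\big).
\end{align*}
Then $\psi$ is moderate, $\psi(x,y)=x$ for $|x|\geq1/3$, and $\partial_x\psi\geq c\gamma^2$.
Let $\sigma_2$ be the push-forward of $\sigma_1$ under $(x,y)\mapsto(\psi(x,y),y)$.
Since $\sigma_1\leq p+\gamma^2$, we have $\sigma_2\leq q+\gamma^2\leq\sigma_*+C\gamma^2$.
Both $\sigma_2$ and $\sigma_*$ are probability densities on $Q_{1/3}$.
They therefore differ by at most $C\gamma^2$ in $L^1$ and $C$ in $L^\infty$, hence by at most $C\gamma$ in $L^2$.

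Third, we replace $\psi$ by a function of one variable.
Divide $[-1/2,1/2]$ into equal intervals $I_0,\dots,I_{M-1}$ with midpoints $y_j$.
Let $b:\R\to[0,M]$ be a smooth staircase that equals $j$ on $I_j$ outside a subset of length $M^{-2}$, with $|b^{(l)}|\leq C_lM^{2l}$.
Define
\begin{align*}
    g(x)=j+\psi(x-j,y_j)\quad\text{if }|x-j|\leq\tfrac12,\ 0\leq j<M,
\end{align*}
and $g(x)=x$ elsewhere.
This function is smooth, with $g'\geq c\gamma^2$ and $|g(x)-x|\leq1$.
Set
\begin{align*}
    G_2(x,y)=\big(g(x+b(y))-b(y),\,y\big).
\end{align*}
On a line with $y\in I_j$ and $b(y)=j$, the map $G_2$ acts on the support of $\sigma_1$ as $\psi(\cdot,y_j)$.
There, $(G_2)_\#\sigma_1$ differs from $\sigma_2$ by at most $\gamma^{-C}/M$, with $C$ independent of $M$.
The remaining $y\in[-1/2,1/2]$ have measure at most $1/M$, and both densities are supported in $Q_2$ and bounded by $C\gamma^{-4}$.
Taking $M=\lceil\gamma^{-C}\rceil$ with $C$ large makes their $L^2$ distance at most $\gamma$.

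Let $\Psi=\Gamma^{-1}\circ G_2\circ G_1\circ\Gamma$.
It is moderate, as is its inverse.
The Jacobians of $G_2\circ G_1$ and $\Psi$ are at least $c\gamma^4$, so their push-forwards have norm at most $C\gamma^{-2}$ on $L^2$.
The smoothing error thus contributes at most $C\gamma$, and the first assertion follows.

Finally, we factor $\Psi$.
The map $G_2$ consists of five horizontal maps: dilation by $1/M$, the shear $b/M$, the map $x\mapsto g(Mx)/M$, the shear $-b/M$, and dilation by $M$.
Between $\Gamma$ and $\Gamma^{-1}$, all images of $D$ lie in $Q_2$.

Consider a product of a fixed number of moderate maps.
Suppose that each factor is changed by at most $\epsilon$ in $C^1$ on the unit neighborhood of the set to which it is applied.
By the chain rule, all partial products change by at most $\gamma^{-C}\epsilon$ in $C^1(D)$, provided this is at most $1$.
Here $C$ depends only on the original factors.

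We use this observation twice.
We first replace $G_1$ and the middle factor of $G_2$ by means of Lemma~\ref{lem:1d}, which gives $2+7+2+7+2+2=22$ elementary maps.
We then multiply each shear profile by a fixed cutoff equal to $1$ on $[-d-5,d+5]$, extend it with a fixed period, and truncate its Fourier series at frequency $\Lambda$.
The $l$-th coefficient is at most $\gamma^{-C}(1+|l|)^{-3}$.
So the $C^1$ error is at most $\gamma^{-C}/\Lambda$, and the absolute sum of the coefficients is at most $\gamma^{-C}$.
Taking for $\Lambda$ a sufficiently high power of $1/\gamma$ completes the proof.
\end{proof}

\subsection{Design of the robot motions}

We now restore the interaction and implement a plan by chattering, the standard way to realize averaged controls \cite{warga}.

\begin{lemma}\label{lem:robots}
Let $X_t$, $0\leq t\leq T$, be the motion from rest under a plan, with every $X_t$ a $C^1$ embedding of $D$ into $Q$.
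Let $\epsilon>0$.
Suppose that (i) Assumption~\ref{as:U} holds and $n>n_U$, or (ii) $U$ is given by \eqref{eq:morse} and $n$ is large in terms of the plan and $\epsilon$.
Then there is $v\in[c\sqrt n,C\sqrt n]$ such that, for every $\rho_0\in\mathcal P$, the robots can generate a solution $\tilde X$ on $[0,T/v]$ that consists of $C^1$ embeddings of $D$ into $\Omega$ and satisfies
\begin{align*}
    \|\tilde X_{T/v}-X_T\|_{C^1(D)}+\|v^{-1}\dot{\tilde X}_{T/v}-\dot X_T\|_{C^1(D)}\leq\epsilon.
\end{align*}
\end{lemma}

\begin{proof}
Regard \eqref{eq:lagrange} as an ordinary differential equation for $Z=(X,\dot X)$ in $C^1(D;\R^4)$.
The embeddings of $D$ into $\Omega$ form an open set.
On it, $X\mapsto K(X-r)$ is locally Lipschitz, uniformly in $r$, because $K\in C^2$.
The map $\mathcal I$ is also locally bounded and locally Lipschitz, uniformly in $\rho_0\in\mathcal P$.
In case (i), this holds because $\nabla U\in C^2$.
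In case (ii), we have $|\nabla^jU(z)|\leq C|z|^{1-j}$ for $j=1,2,3$, and
\begin{align*}
    \nabla\mathcal I[X](z)=\int\nabla^2U(X(z)-X(z'))\rho_0(z')\,dz'\;\nabla X(z).
\end{align*}
Replacing an embedding $X$ by a nearby $Y$ changes this integrand by at most $C\|X-Y\|_{C^1}/|z-z'|$, which is integrable in the plane.
The estimate for $\mathcal I$ itself is similar.

We use the following consequence of Gr\"onwall's inequality.
Let $Z$ solve $\dot Z=\mathcal F(Z,t)$ on a compact interval.
Let the fields $\mathcal F_j$ be continuous and uniformly Lipschitz in a tube around $Z$, with
\begin{align}\label{eq:average}
    \sup_t\Big\|\int_0^t(\mathcal F_j-\mathcal F)(Z(t'),t')\,dt'\Big\|\to0.
\end{align}
Then, for large $j$, their solutions with the same initial value exist on the whole interval, and they converge uniformly to $Z$.

We first allow any force $K*m'_t$, with $m'_t$ supported in $Q+B_R$ and $\int|m'_t|\leq n$.
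Let $m_t$ be given by \eqref{eq:m}.
In case (i), take $v^2=(n-n_U)/C_1$ and
\begin{align*}
    m'_t=v^2m_{vt}+\mathbf 1_{Q+B_R}\;\mu*\big((X_{vt})_\#\rho_0\big).
\end{align*}
The second term cancels the interaction on $Q$, so $X_{vt}$ is an exact solution.
In case (ii), take $v^2=n/C_1$ and $m'_t=v^2m_{vt}$.
In the time variable $vt$ the interaction becomes $\mathcal I/v^2$.
By the principle above, the solution exists, consists of embeddings into $\Omega$, and meets the required estimate with $\epsilon/2$ once $n$ is large.

In both cases, $K*m'_t$ depends continuously on $t$ and lies in the closed convex hull, in $C^2$, of the fields $nK(\cdot-r)\mathbf e(\theta)$ with $r\in Q+B_R$.
Divide time into short intervals, and approximate the force on each one by a finite convex combination of these fields.
Let all robots visit the corresponding states $(r,\theta)$ together, for the corresponding fractions of the interval.
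Since $\Omega$ is convex and the inputs are unconstrained, the initial maneuver and the transitions can be made smoothly inside $\Omega$ in an arbitrarily short total time.
The resulting forces are bounded in $C^2$ and satisfy \eqref{eq:average} as the construction is refined.
\end{proof}

\subsection{Evacuation time analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:K} and~\ref{as:walls} hold and let $s>0$.
There is $C$ such that, for all small $\gamma$,
\begin{align*}
    T_n(\gamma)\leq C\,n^{-1/2}\,W(\gamma^{-C})
\end{align*}
in each of the following cases:
(i) Assumption~\ref{as:U} holds and $n>n_U$;
(ii) $U$ is given by \eqref{eq:morse} and $n$ exceeds a threshold that depends on $\gamma$.
The final speed of the crowd can be kept below $\sqrt n\,\gamma$.
\end{theorem}

\begin{proof}
Take $\Psi$ from Lemma~\ref{lem:transport} and let $A$ be a large constant.
Apply Lemmas~\ref{lem:word} and~\ref{lem:robots} to its $22$ moves, with $\epsilon=\gamma^A$.
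In time at most $Cn^{-1/2}W(\gamma^{-C_A})$ we reach an embedding $\tilde X$ within $3\gamma^A$ of $\Psi$ in $C^1(D)$, with speed at most $C\sqrt n\gamma^A$.

The embedding $\Xi=\Psi^{-1}\circ\tilde X$ is within $\epsilon'=\gamma^{A-C}$ of the identity in $C^1(D)$, where $C$ does not depend on $A$.
Since $\rho_0$ is H\"older continuous with exponent $s'=\min(s,1)$, we have $|\Xi_\#\rho_0-\rho_0|\leq C\epsilon'^{s'}$ on $\Xi(D)$.
Both densities have mass one, so the mass of $\rho_0$ outside $\Xi(D)$ is also at most $C\epsilon'^{s'}$.
As $\rho_0$ is bounded, $\|\Xi_\#\rho_0-\rho_0\|_{L^2}\leq C\epsilon'^{s'/2}$.
Pushing forward by $\Psi$ gives, for large $A$,
\begin{align*}
    \|\tilde X_\#\rho_0-\rho_*\|_{L^2}\leq C\gamma+C\gamma^{-2}\epsilon'^{s'/2}\leq C\gamma.
\end{align*}

In case (ii), the threshold must not depend on $\rho_0$.
The map $\Psi$ built for $\rho_0$ also gives error $C\gamma$ for every density in $\mathcal P$ within $\gamma^3$ of $\rho_0$ in $L^2$.
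Since $\mathcal P$ is totally bounded in $L^2$, finitely many plans suffice for each $\gamma$, and we take the largest of their thresholds.
Running the construction with $\gamma^2$ in place of $\gamma$ removes the constant from the error.
\end{proof}

\begin{remark}
The construction measures the sharpness of Theorem~\ref{thm:lower} and is not a practical evacuation method.
It uses arbitrarily fast robots that may share a position, and it compresses the crowd severely.
It bounds the time needed to reach the threshold $\gamma$, and does not hold the crowd there afterward.
The lower bounds remain valid under any additional constraint on speed, density or collisions.
\end{remark}

\section{Case study}
\label{sec:cases}

In this section, Assumptions~\ref{as:K}--\ref{as:walls} hold, $0<s<k-1$, and $n>n_U$.
For $U=0$, a single robot is allowed.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:main}, and combining it with Lemma~\ref{lem:W} yields the following.

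\begin{corollary}
Under these conditions, as $\gamma\to0$:
\begin{enumerate}
    \item $T_n(\gamma)/\log(1/\gamma)\to\infty$ if and only if $K\in C^\infty$.
    \item $T_n(\gamma)=O(\log(1/\gamma))$ if and only if $W(\Lambda)=O(\log\Lambda)$.
    \item For every kernel, $c\log(1/\gamma)\leq\sqrt n\,T_n(\gamma)\leq\gamma^{-C}$.
    \item If $W(\Lambda^2)=O(W(\Lambda))$, then $T_n(\gamma)\asymp n^{-1/2}W(1/\gamma)$.
\end{enumerate}
\end{corollary}

The following three kernels have the same support, so they are indistinguishable in terms of coverage.

\textit{Truncated polynomial.}
Let $K(z)=(1-|z|^2/R^2)_+^p$ for an integer $p\geq3$, so that $k=p-1$.
Its transform is a constant multiple of $J_{p+1}(R\nu)/\nu^{p+1}$, where $J_{p+1}$ is the Bessel function.
Hence $W(\Lambda)=(p+\frac52)\log\Lambda+O(1)$, and for $s<p-2$,
\begin{align*}
    T_n(\gamma)\asymp n^{-1/2}\log(1/\gamma).
\end{align*}
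For this kernel, the logarithmic time suggested by \cite{zheng} is attainable and cannot be improved.

\textit{Infinite convolution of disks.}
Let $K$ be the convolution of the uniform probability densities on the disks of radii $2^{-j}R$, $j\geq1$.
Then $\hK(\nu)=\prod_jh(2^{-j}R\nu)$ with $h(t)=2J_1(t)/t$.
The bound $|h(t)|\leq\min(1,Ct^{-3/2})$ gives $W(\Lambda)\geq c\log^2\Lambda$ for large $\Lambda$.
Conversely, the mean of $-\log|h|$ over $[t,2t]$ is $O(t^2)$ for $t\leq1$.
It is $O(\log2t)$ for $t\geq1$, by the standard asymptotics of $J_1$ and $J_1'$.
Averaging over $\nu\in[\Lambda,2\Lambda]$ gives $W(\Lambda)\leq C\log^2\Lambda$.
Therefore, for every $s>0$,
\begin{align*}
    T_n(\gamma)\asymp n^{-1/2}\log^2(1/\gamma).
\end{align*}

\textit{Standard bump.}
Let $K(z)=\exp(-1/(1-|z|^2/R^2))$ for $|z|<R$.
This function is of Gevrey order two, so $|\hK(\nu)|\leq Ce^{-c\sqrt\nu}$.
Therefore, for every $s>0$,
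\begin{align*}
    \gamma^{-c}\leq\sqrt n\,T_n(\gamma)\leq\gamma^{-C}.
\end{align*}
To evacuate in time $O(\log(1/\gamma))$ with this kernel, the team must grow at least like a power of $1/\gamma$.

\section{Conclusion}
\label{sec:conclusion}

In this work, we bounded the minimum evacuation time in the hydrodynamic model of \cite{zheng} from both sides by one function of the Fourier transform of the human-robot kernel.
The lower bound came from the entropy of unit-time phase flows, and the upper bound from a transport map made of $22$ moves.
Under our assumptions, the smoothness of the kernel decides whether logarithmic time is possible, and additional robots contribute only a factor $n^{-1/2}$.
Three questions remain open.
We have not treated the unsmoothed Morse potential with $n$ fixed as $\gamma\to0$.
For kernels such as the standard bump, the exponents in the two bounds do not match.
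Finally, we do not know how much the time increases when the crowd density is capped.

\end{document}
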